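\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fW}{\mathfrak{W}}

\begin{document}

\title{A Necessary and Sufficient Subspace Entropy Test for Ergodic Filtering in Networks with Non-Gaussian System Noise}
\author{Claude}
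\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper finds the condition that replaces stabilizability when a linear system with non-Gaussian system noise is tracked by the optimal nonlinear filter over a randomly scheduled sensor network. The sensor noise is Gaussian, and medium access is i.i.d.\ or driven by an irreducible aperiodic finite Markov chain. The system noise has finite variance and satisfies two mild conditions, met by every finitely valued law, every Gaussian law and every density with an exponential moment. We show that the conditional error covariance converges in distribution to a limit independent of the prior if and only if the system is detectable and passes an entropy test. The test requires that, on each unstable quotient of the state space, the entropy of the accumulated noise given the observations grow at least as fast as the logarithm of volume. It follows from an exact variational formula for the rate at which the observations reveal the initial state. The results hold in every dimension and for every system matrix, with no genericity, separation or arithmetic hypothesis. When a detectable system fails the test, a known initial state and a nondegenerate Gaussian one lead to different limits. Adding sensors can cause this failure.
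\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

When sensors reach an estimator through a shared and unreliable medium, the error covariance of the optimal filter is a random process. Sinopoli \emph{et al.}~\cite{Sinopoli} showed that its mean diverges below a critical arrival rate. Kar, Sinopoli and Moura~\cite{KSM1,KSM} studied its distribution instead. Viewing the Riccati recursion as an order-preserving random dynamical system (RDS), they proved that the covariance converges in distribution to a limit that does not depend on the initial condition. This ergodicity needs only positive definite system noise and a detectable set of sensors that occasionally transmit together. See also Bougerol~\cite{Bougerol}.

That theory rests on conditional Gaussianity. Disturbances in networked and hybrid systems are often not Gaussian: loads switch on and off, and commands are quantized. The optimal filter is then nonlinear, and there is no Riccati equation. We ask when its error is still ergodic.

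Existing results on nonlinear filters do not decide this. Ocone and Pardoux~\cite{OP} and Nguyen and Park~\cite{NP} allow a non-Gaussian prior but keep Gaussian noise. Van Handel~\cite{vH} treats unstable signals, assuming that the law of the observations under one prior is absolutely continuous with respect to the law under the other. With discrete system noise this assumption can fail. For stationary signals, unique ergodicity has an abstract characterization by $\sigma$-fields~\cite{Kunita,vH2}, and countable state spaces are treated in~\cite{CvH}. Filters that fail to be ergodic despite noisy observations have been constructed with infinite-dimensional signals~\cite{vH2,RvH}.

We give a necessary and sufficient condition for every system matrix, assuming Gaussian sensor noise, a finite-state schedule, and Assumptions~E.1 and~E.2 below on the system noise. The main step, Theorem~\ref{th:formula}, expresses the rate at which the observations reveal the initial state as a maximum over invariant subspaces. Theorem~\ref{th:erg} then characterizes ergodicity. The noise may be continuous in some modes and discrete in others. Distinct noise histories may lead to the same state, or to arbitrarily close states. Jordan blocks and eigenvalues on the unit circle are allowed.

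The proof draws on two lines of work. The two extreme filters are those of Kunita~\cite{Kunita}, and the passage from predicting observations to estimating states follows the idea of~\cite{vH}. Close noise histories are the central difficulty in the dimension theory of self-similar measures~\cite{Garsia,Hochman,Varju}. We use the scheme by which OpenAI~\cite{OpenAI} removed all separation hypotheses there: a bound on sums of independent copies produces fair two-point components, and those in disjoint blocks are accumulated. See also~\cite{KK}, and~\cite{Rapaport} for diagonal systems. Those theorems do not apply here, since conditioning on the observations destroys the independence of the noise and the system matrix is arbitrary. We recover independence by working in the space of observation sequences, and we treat a general matrix by induction over its invariant subspaces.

Section~\ref{sec:form} formulates the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:rds} constructs the stationary filters. Section~\ref{sec:prop} contains the entropy estimates, and Section~\ref{sec:proofs} completes the proofs. Section~\ref{sec:conc} concludes.

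\subsection{Notation}

We write $H$ for Shannon entropy, $h$ for differential entropy and $I$ for mutual information, in nats. \emph{All three are conditional on the $\sigma$-field $\cS$ generated by the whole sensor schedule.} The phrase ``for a fixed schedule'' refers to the conditional law given $\cS$. A random vector is \emph{discrete} if its law is purely atomic. $\TV(X,Y)\in[0,1]$ is the total variation distance between the laws of $X$ and $Y$. For a subspace $W$, $\xi_W$ is a standard Gaussian vector in $W$, independent of everything else. The letter $K$ denotes finite constants that may change from line to line.

\section{Problem Formulation}\label{sec:form}

\subsection{System Model}

The signal in $\R^M$ is
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+w_t,
\end{equation}
where the $w_t$ are independent copies of a vector $w$. The law of $x_0$, called the \emph{prior}, has a finite second moment and is known to the estimator. Sensor $n\in\{1,\dots,N\}$ measures $C^{(n)}x_t$ in nondegenerate white Gaussian noise, which we normalize to be standard.

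\begin{definition}[Sensor schedule]
The set $\mathcal I(t)$ of sensors that transmit at time $t$ is a function of the state of a stationary, irreducible, aperiodic, finite Markov chain. It is known to the estimator.
\end{definition}

This includes the i.i.d.\ schedules of~\cite{KSM}. The schedule, the noises and $x_0$ are independent. Let $C$ stack the matrices of the sensors that transmit with positive probability. Let $C_t$ be $C$ with the rows of the sensors outside $\mathcal I(t)$ set to zero. The data received at time $t$ are equivalent to $\mathcal I(t)$ and
\begin{equation}\label{eq:obs}
y_t=C_tx_t+v_t,\qquad v_t\sim\mathcal N(0,\Id_m).
\end{equation}
The conditional error covariance of the optimal mean-square filter is
\[
P(t)=\Cov(x_t\mid y_{[0,t]},\cS).
\]
It depends on the schedule only through $\mathcal I(0),\dots,\mathcal I(t)$.

Write $\R^M=E^u\oplus E^{cs}$ for the spectral subspaces of $A$ belonging to $|\lambda|>1$ and $|\lambda|\le1$. Let $\fW$ be the family of $A$-invariant subspaces that contain $E^{cs}$. For $W\in\fW$, a bar denotes reduction modulo $W$, and we identify $\R^M/W$ with $W^\perp$. All eigenvalues of the induced map $\bar A$ have modulus greater than one.

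\medskip\noindent
\textbf{Assumption E.1}: $\E|w|^2<\infty$, and for each $\theta\in\R^M$ the zero set of $s\mapsto\E e^{is\theta^Tw}$ has empty interior in $\R$.

\smallskip\noindent
\textbf{Assumption E.2}: For each $W\in\fW$, if $\bar w$ is discrete then $H(\bar w)<\infty$.

\medskip
An exponential moment implies E.1, by analyticity. So both assumptions hold if $w$ is finitely valued, is Gaussian (possibly degenerate), or has a density and an exponential moment.

\subsection{Ergodicity and entropy rates}

\begin{definition}[Ergodicity]
The filter is \emph{ergodic} if $P(t)$ converges in distribution to the same limit for every prior.
\end{definition}

Let $z_t=\sum_{s<t}A^{t-1-s}w_s=x_t-A^tx_0$ be the accumulated noise. Take $x_0\sim\mathcal N(0,\Id)$, and for $W\in\fW$ define
\[
\chi(W)=\log|\det\bar A|,\qquad
\rho(W)=\liminf_{t\to\infty}\frac1tH(\bar z_t\mid y_{[0,t)}).
\]
We set $\rho(W)=\infty$ if $\bar w$ is not discrete. Both quantities vanish for $W=\R^M$. With the same prior, define the \emph{memory rate}
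\[
\Delta=\lim_{t\to\infty}\frac1tI(x_0;y_{[0,t)}).
\]

\section{Main Results: Limit Distributions}\label{sec:main}

The first result determines the memory rate.

\begin{theorem}\label{th:formula}
Let $(C,A)$ be detectable, let $\E|w|^2<\infty$, and let Assumption~E.2 hold. Then the limit $\Delta$ exists and
\begin{equation}\label{eq:formula}
\Delta=\max_{W\in\fW}\big[\chi(W)-\rho(W)\big].
\end{equation}
\end{theorem}

The second result characterizes ergodicity.

\begin{theorem}\label{th:erg}
Let Assumptions~E.1 and~E.2 hold.
\begin{itemize}
\item[i] The filter is ergodic if and only if $(C,A)$ is detectable and
\begin{equation}\label{eq:test}
\rho(W)\ge\chi(W)\quad\text{for all }W\in\fW.
\end{equation}
\item[ii] Let $(C,A)$ be detectable. There are laws $\mu_-$ and $\mu_+$ such that $P(t)\Rightarrow\mu_-$ for every deterministic $x_0$, and $P(t)\Rightarrow\mu_+$ for every prior with a density of finite differential entropy.
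\item[iii] If $(C,A)$ is detectable and \eqref{eq:test} fails, then
\[
\int\frac{\tr P}{1+\tr P}\,d\mu_-<\int\frac{\tr P}{1+\tr P}\,d\mu_+.
\]
\end{itemize}
\end{theorem}

Call a nonzero complex row vector $\ell$ an \emph{unstable mode} if $\ell A=\lambda\ell$ with $|\lambda|>1$.

\begin{corollary}\label{cor:all}
Under E.1 and E.2, the filter is ergodic for every detectable network if and only if there is no unstable mode $\ell$ with $\ell w$ discrete.
\end{corollary}

\begin{corollary}\label{cor:free}
Let $(C,A)$ be detectable and $w$ finitely valued. Suppose that $\ell z_t$ determines $w_{[0,t)}$, for every unstable mode $\ell$ and every $t$. Let $\mathcal C=\lim_t t^{-1}I(x_0,w_{[0,t)};y_{[0,t)})$ under the prior $\mathcal N(0,\Id)$. Then $\Delta=\max\{0,\mathcal C-H(w)\}$, and the filter is ergodic if and only if $H(w)\ge\mathcal C$.
\end{corollary}

\begin{corollary}\label{cor:ex}
Let $M=1$, let $A=a\in(1,2)$ be rational or transcendental, and let $w$ be uniform on $\{-1,1\}$. Let $N$ sensors with $C^{(n)}=1$ transmit independently, each with probability $p>0$ in each slot. There is $p^*\in(0,1]$ such that the filter is ergodic for $p<p^*$ and not for $p>p^*$. Moreover,
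\[
Np\le2(a^2-1)\log\frac2a\ \Longrightarrow\ \text{ergodic},\qquad
Np>\frac{\log(\log2/\log a)}{1-e^{-1/(2a^2)}}\ \Longrightarrow\ \text{not ergodic}.
\]
\end{corollary}

\noindent\textbf{Discussions:}
For Gaussian noise of covariance $Q$, $\rho(W)$ is $0$ if $W$ contains the range of $Q$, and is $\infty$ otherwise. Then \eqref{eq:test} says that the strictly unstable modes of $(A,Q^{1/2})$ are controllable, as in the deterministic Riccati theory~\cite{dSGG}.

For other noise laws the test depends on the network, because additional observations can only lower $\rho(W)$. The critical probability of Corollary~\ref{cor:ex} therefore acts in the direction opposite to that of~\cite{Sinopoli}. For $a=3/2$ the filter is ergodic when $Np\le0.71$ and not when $Np\ge2.7$, although the noise variance is positive and every sensor observes the state.

The test also depends on the arithmetic of $A$. If $a$ is the golden ratio and $w=\pm1$ is uniform, then $\lim_tH(z_t)/t<\log a$ by Garsia~\cite{Garsia}. No network then makes the filter ergodic.

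\section{Random Dynamical System Formulation}\label{sec:rds}

In Sections~\ref{sec:rds} and~\ref{sec:prop}, $(C,A)$ is detectable and $\E|w|^2<\infty$. We take $\E w=0$, since the mean only adds a known term to the state. We extend the schedule and the noises to stationary two-sided sequences. On a window $[0,t)$ we write
\[
y=y^0+Ox_0,\qquad Ox=(C_sA^sx)_{0\le s<t},
\]
so that $y^0$ is the output from the zero state.

The signal need not be stationary, so we subtract a linear estimate from it. The gain comes from the equilibrium of the Riccati RDS of~\cite{KSM}.

\begin{lemma}\label{lem:ric}
There is a stationary sequence $\Pi_t\succeq\Id$, determined by the schedule, with $\E\log\|\Pi_0\|<\infty$ and
\begin{equation}\label{eq:ric}
\Pi_{t+1}=F_t\Pi_tF_t^T+\Id+\Gamma_t\Gamma_t^T,
\end{equation}
where $\Gamma_t=A\Pi_tC_t^T(\Id+C_t\Pi_tC_t^T)^{-1}$ and $F_t=A-\Gamma_tC_t$.
\end{lemma}

\begin{proof}
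Let $E^s$ be the strictly stable subspace. There is a finite string of transmitting sets, of positive probability, along which only vectors of $E^s$ give zero noiseless output. Indeed, suppose $x\notin E^s$ gives zero output along some string. By detectability, $CA^tx\ne0$ for arbitrarily large $t$. The chain is irreducible and aperiodic, so the string can be extended to make a sensor that sees $A^tx$ transmit at such a time. Each extension lowers the dimension of the zero-output subspace.

For this proof only, let $w\sim\mathcal N(0,\Id)$ and $x_{-n}=0$. The Kalman prediction covariance obeys \eqref{eq:ric}. Its value at time $0$ increases with $n$, since Riccati maps preserve order. Let the last complete occurrence of the string before time $0$ begin at $-\gamma$, so that $\E\gamma<\infty$. The $E^s$ component of the state has bounded second moment. If $\gamma\le n$, the complementary spectral component of $x_{-\gamma}$ can be estimated with bounded mean-square error. Propagating this estimate, or the zero estimate if $\gamma>n$, bounds the covariance by $K^{\gamma+1}$. Let $\Pi_0$ be its limit.
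\end{proof}

Start the system at any time $s$, and let $\hat x_s=0$ and $\hat x_{t+1}=A\hat x_t+\Gamma_t(y_t-C_t\hat x_t)$. By \eqref{eq:ric} and induction,
\begin{equation}\label{eq:track}
\E\big[(x_t-\hat x_t)(x_t-\hat x_t)^T\mid\cS\big]\preceq K\Pi_t .
\end{equation}
Here $K$ depends only on the second moments of the initial state and of the noises.

Let $\Phi_{t,s}=F_{t-1}\cdots F_s$. Iterating \eqref{eq:ric} gives $\sum_{s<t}\Phi_{t,s+1}(\Id+\Gamma_s\Gamma_s^T)\Phi_{t,s+1}^T\preceq\Pi_t$. Hence $\Phi_{t,s}\to0$ a.s.\ as $s\to-\infty$. We may also define the stationary error and innovation
\[
e_t=\sum_{s<t}\Phi_{t,s+1}(w_s-\Gamma_sv_s),\qquad \iota_t=C_te_t+v_t,
\]
the series converging in $L^2$ for almost every fixed schedule.

We use pull-back orbits. Let $\xi$ be square integrable and independent of everything else. Start the system at time $-n$ from $\xi_n$, which is one of $\xi$, $e_{-n}$ and $e_{-n}+\xi$. The linear estimator then has errors and innovations
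\begin{equation}\label{eq:pull}
e^n_t=e_t+\Phi_{t,-n}(\xi_n-e_{-n}),\qquad \iota^n_t=C_te^n_t+v_t .
\end{equation}
For almost every fixed schedule these converge to $e_t$ and $\iota_t$ in $L^2$, since $\Phi_{t,-n}e_{-n}$ is a tail of the series. Outputs and innovations are related by a triangular linear map with unit diagonal. So they carry the same information and have the same entropy.

Define
\[
\cF_t=\cS\vee\sigma(w_s,v_s:s<t),\quad \cG_t=\cS\vee\sigma(\iota_s:s<t),\quad
\cH^n_t=\cG_t\vee\cF_{-n},\quad \cH_t=\bigcap_n\cH^n_t .
\]
Put $h_+=h(\iota_0\mid\cG_0)$ and $h_-=h(\iota_0\mid\cH_0)$. Both are at least $h(v_0)$, and both are finite by Lemma~\ref{lem:ric}.

\begin{lemma}\label{lem:rates}
We have $h(y^0_{[0,t)})/t\to h_-$. The limit $\Delta$ exists, and
$\Delta=h_+-h_-=\lim_nI(\iota_0;\cH^n_0\mid\cG_0)$.
\end{lemma}

\begin{proof}
Given $\cF_{-n}$, the system with $\xi_n=e_{-n}$ starts from a known state. So $h(y^0_n\mid y^0_{[0,n)})=h(\iota_0\mid\cH^n_0)$, which increases to $h_-$ by reverse martingale convergence. Since $I(x_0;y)=h(y)-h(y^0)$, it remains to show that $h(y_{[0,t)})/t\to h_+$ when $x_0=\xi\sim\mathcal N(0,\Id)$.

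By stationarity, $h(\iota_{[0,t)})/t\to h_+$. Also
\[
h(\iota_{[0,t)})=h(y^0+Oe_0)\le h\big(y^0+O(e_0+\xi)\big)\le h(y^0+O\xi)+I(e_0;e_0+\xi).
\]
The last term is finite by Lemma~\ref{lem:ric}, which gives the lower bound.

For the upper bound take $\xi_n=\xi$. Differential entropy is upper semicontinuous under $L^2$ convergence. Fatou's lemma, with the domination supplied by \eqref{eq:track}, gives $\limsup_nh(\iota^n_{[0,L)})\le h(\iota_{[0,L)})$. Cutting $[0,t)$ into blocks of length $L$ yields $\limsup_th(y_{[0,t)})/t\le h(\iota_{[0,L)})/L$. Let $L\to\infty$.
\end{proof}

Side information that does not help to predict the observations does not help to estimate the state.

\begin{lemma}\label{lem:merge}
Let E.1 hold. Let $\cS\subset\cA^n\subset\cB^n$ be $\sigma$-fields, with $\cB^n\vee\sigma(\xi_n)$ independent of $(w_s,v_s)_{s\ge-n}$. Let $\cA^n_t$ and $\cB^n_t$ be obtained by adjoining $\iota^n_{[-n,t)}$. Suppose $I(\iota^n_t;\cB^n_t\mid\cA^n_t)\to0$ for every $t$. Then, for $X=e_0$ and $X=e_0e_0^T$,
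\[
\E[X\mid\cA^n_1]-\E[X\mid\cB^n_1]\to0\quad\text{in probability}.
\]
\end{lemma}

\begin{proof}
Passing to subsequences, we may fix a schedule for which the informations tend to zero for every $t$. Fix $s<0$. Let $U_s=\{x:C_tA^{t-s}x=0\ \text{for all }t\ge s\}$, and let $p_s$ be the orthogonal projection on $U_s$. Choose $L$ so that the times in $[s,s+L)$ already define $U_s$.

Let $\alpha_n$ and $\beta_n$ be the conditional laws of $e^n_s-p_se^n_s$ given $\cA^n_s$ and $\cB^n_s$. They form tight sequences of random measures. The corresponding conditional laws of $\iota^n_{[s,s+L)}$ are $\mathsf T\alpha_n$ and $\mathsf T\beta_n$, for one weakly continuous map $\mathsf T$. Up to an invertible linear change of variables, $\mathsf T$ applies an injective linear map and convolves with the law of the zero-state output. By E.1, the characteristic function of that law is nonzero on a dense subset of each line through $0$. So $\mathsf T$ is injective, and its inverse is uniformly continuous on the image of any compact set. By the chain rule and Pinsker's inequality, $\mathsf T\alpha_n-\mathsf T\beta_n\to0$ in total variation, in probability. Hence the weak distance between $\alpha_n$ and $\beta_n$ tends to zero in probability.

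The vectors $\tilde e^n=e^n_0-\Phi_{0,s}p_se^n_s$ and $\iota^n_{[s,0]}$ depend only on $e^n_s-p_se^n_s$ and on later noise. Let $f$ be bounded and Lipschitz. The Gaussian likelihood is bounded, positive and continuous. So Bayes' formula gives $\E[f(\tilde e^n)\mid\cA^n_1]=\Psi(\alpha_n,\iota^n_{[s,0]})$ with $\Psi$ jointly continuous. The same formula holds for $\cB^n_1$ with $\beta_n$. The difference of the two therefore tends to zero.

Replacing $\tilde e^n$ by $e_0$ costs at most $K\,\E[1\wedge|\Phi_{0,s}p_se_s|\mid\cS]$ in the limit. This tends to zero a.s.\ along a sequence $s\to-\infty$, because $\Phi_{0,s}\to0$ and $e_s$ is stationary. The claim thus holds for $X=f(e_0)$. Approximation in $L^1$, for the fixed schedule, finishes the proof.
\end{proof}

\section{Properties of the Observation Process}\label{sec:prop}

Fix $W\in\fW$. We say that $W$ is \emph{forgotten} if
\[
J_W(t):=I(\xi_W;y^0+O\xi_W)=h(y^0+O\xi_W)-h(y^0)=o(t).
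\]
The goal of this section is the following induction step.

\begin{proposition}\label{prop:grow}
Let $W\ne\R^M$ be forgotten. Suppose that either
\begin{itemize}
\item[(a)] $\bar w$ is not discrete, or
\item[(b)] $\bar w$ is discrete, $H(\bar w)<\infty$, and $\limsup_tH(\bar z_t\mid y^0+O\xi_W)/t>0$.
\end{itemize}
Then some strictly larger $W'\in\fW$ is forgotten.
\end{proposition}

\subsection{Facts about entropy}

We use three standard facts. First, $I(X;X+Y+Z)\le I(X;X+Y)$ for independent $X,Y,Z$. Second, a signal of mean square $\sigma^2$ in a $k$-dimensional space, observed in standard Gaussian noise, conveys at most $\min\{\sigma^2/2,\frac k2\log(1+\sigma^2)\}$ nats. Third, for $0<c\le1$ we can write $\xi_W=c\,\xi_W'+\xi''$ with independent Gaussian terms, and $I(\xi'';\xi_W)\le M\log(1/c)$. So replacing $\xi_W$ by $c\,\xi_W$ lowers each of $h(y^0+O\xi_W)$ and $H(\bar z_t\mid y^0+O\xi_W)$ by at most $M\log(1/c)$.

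Let $g_s(x)$ be the output sequence caused by adding $x$ to the state at time $s$. Its entry at time $r$ is $C_rA^{r-s}x$ for $r\ge s$, and $0$ for $r<s$. Let $u_s,u_s'$ be independent copies of $\xi_W$, and let $v'$ be an independent copy of $v$. For $\epsilon\in(0,1)$ we perturb the output by a little sensor noise and a little system noise in $W$:
\[
y^\epsilon=y^0+\epsilon\Big(v'+\sum_{s\ge0}g_s(u_s+u_s')\Big),\qquad \phi_\epsilon(t)=h(y^\epsilon_{[0,t)}).
\]
Put $\Lambda(W)=\log|\det A|_{W\cap E^u}|$, so that $\chi(W)=\Lambda(\R^M)-\Lambda(W)$.

\begin{lemma}\label{lem:gauss}
\begin{itemize}
\item[i] $I(\xi_W;O\xi_W+v)=t\Lambda(W)+o(t)$.
\item[ii] $\phi_\epsilon(t)\le h(y^0+O\xi_W)+t\,\omega(\epsilon)+o(t)$, where $\omega(\epsilon)\to0$ as $\epsilon\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Splitting $x=x^u+x^{cs}$ gives $|x|^2+|Ox|^2\le K|A^tx^u|^2+Kt^{2M}|x^{cs}|^2$. So, as a quadratic form on $W$,
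\begin{equation}\label{eq:det}
\tfrac12\log\det(\Id+O^TO)\le t\Lambda(W)+K\log t\qquad(t\ge2).
\end{equation}
This is the upper bound in i. For the lower bound, apply \eqref{eq:track} with $w=0$. It shows that $A^t\xi_W^u$ has conditional entropy at most $K$ given the output. Its unconditional entropy is $t\Lambda(W)$ plus a constant.

For ii, let $\tilde y=v+O\xi_W+(y^\epsilon-y^0)$. By the first fact,
\[
\phi_\epsilon(t)\le h(y^\epsilon+O\xi_W)\le h(y^0+O\xi_W)+h(\tilde y)-h(v+O\xi_W).
\]
Now $\tilde y$ is the output of a Gaussian system whose state stays in $W$. Cut $[0,t)$ into blocks of length $L\ge2$. At the start $s$ of a block, project the estimate of \eqref{eq:track} on $W$. Its error lies in $W$ and has covariance at most $K\|\Pi_s\|$. The perturbation added within the block has covariance at most $K_L\epsilon^2\Id$. By \eqref{eq:det}, the entropy of the block given the past is at most
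\[
Lh(v_0)+L\Lambda(W)+K\log L+mLK_L\epsilon^2 .
\]
Together with i, this proves ii with $\omega(\epsilon)=\inf_{L\ge2}(K\log L/L+mK_L\epsilon^2)$.
\end{proof}

From now on $W\ne\R^M$. The next lemma is a version, for an arbitrary expanding matrix, of the finite-law pair bound of~\cite{OpenAI}; compare~\cite{KK,Rapaport}. Let $\psi(d)=|d|^2e^{2|d|-|d|^2/4}$.

\begin{lemma}\label{lem:pairs}
Let $X$ be a bounded discrete vector in $\R^M/W$ with $H(X)<\infty$. There are exchangeable pairs $(X,X^k)$, $k\in\mathbb Z$, whose laws depend measurably on that of $X$, such that for independent copies $X_1,\dots,X_L$ of $X$,
\[
LH(X)-H(X_1+\dots+X_L)\le KL^2\sum_{k\in\mathbb Z}\E\,\psi\big(\bar A^k(X-X^k)\big).
\]
The constant depends only on $\bar A$.
\end{lemma}

\begin{proof}
Let $\mathbf X=(X_i)_i$ and $S=\sum_iX_i$. The left side equals $H(\mathbf X\mid S)$. Let $Y_k$ be $(\bar A^kX_i)_i$ observed in fresh standard Gaussian noise. Then $I(\mathbf X;Y_k\mid S)$ tends to $0$ as $k\to-\infty$ and to $H(\mathbf X\mid S)$ as $k\to\infty$. Telescoping and the second fact give
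\[
H(\mathbf X\mid S)\le\sum_kI(\mathbf X;Y_{k+1}\mid Y_k,S)\le\tfrac12\|\bar A\|^2\sum_k\sum_i\E\tr\Cov(\bar A^kX_i\mid Y_k,S).
\]
Fix $k$, and let $s_i^2=\tr\Cov(\bar A^kX_i\mid Y_k)$. The $s_i$ are i.i.d., and the $X_i$ are independent given $Y_k$. We can estimate $X_i$ directly, or as $S$ minus the estimates of the others. So
\[
\E\tr\Cov(\bar A^kX_i\mid Y_k,S)\le\E\min\Big\{s_i^2,\sum_{j\ne i}s_j^2\Big\}\le\sum_{j\ne i}\E s_is_j\le L(\E s_1)^2 .
\]

Let $\pi$ be the law of $\bar A^kX$, and let $\varphi$ be the standard Gaussian density. Put $f=\pi*\varphi$ and $q(y)=\int e^{-|y-x|}\pi(dx)$. Then $\int q=K$ and $q(y)\ge e^{-|y-y'|}q(y')$. Writing $d=x-x'$ and $c=(x+x')/2$, we have
\[
f(y)^2s_1(y)^2=\tfrac12\iint|d|^2\varphi(y-x)\varphi(y-x')\,d\pi\,d\pi=K\iint|d|^2e^{-|d|^2/4}e^{-|y-c|^2}\,d\pi\,d\pi .
\]
By the Cauchy--Schwarz inequality,
\[
(\E s_1)^2\le\int q\cdot\int\frac{f^2s_1^2}{q}\le K\iint\frac{|d|^2e^{-|d|^2/4}}{q(c)}\,d\pi\,d\pi=K\int\psi(d)\,d\sigma,
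\]
where $\sigma=e^{-2|d|}q(c)^{-1}\,\pi\otimes\pi$. The measure $\sigma$ is symmetric. Its marginals are at most $\pi$, because $q(c)\ge e^{-|d|}q(x)$. Put the missing mass on the diagonal, and take the result as the law of $(\bar A^kX,\bar A^kX^k)$.
\end{proof}

\subsection{Invisible trajectories}

Consider the perturbed output at all negative times, with the system noise switched on at time $-n$:
\[
Y^n=v+\epsilon v'+\sum_{s\ge-n}\big[g_{s+1}(w_s)+\epsilon g_s(u_s+u_s')\big].
\]
For $\eta\in E^u$, let $\tau(\eta)=(C_rA^r\eta)_{r<0}$, with negative powers taken on $E^u$. Its $\ell^2$ norm is at most $K|\eta|$. For a fixed schedule, put
\[
D^{\cS}(\eta)=\lim_{n\to\infty}\TV\big(Y^n,Y^n+\tau(\eta)\big).
\]
Adding independent noise cannot increase the distance, so the sequence is nonincreasing in both $n$ and $\epsilon$. The function $D^{\cS}$ is even and subadditive. Because of the summand $v$, it is at most $K|\eta|$, and so it is Lipschitz with a deterministic constant. Define
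\[
D=\E D^{\cS},\qquad V_\epsilon=\{\eta\in E^u:D(\eta)=0\}.
\]

\begin{lemma}\label{lem:inv}
$V_\epsilon$ is an $A$-invariant subspace, nondecreasing in $\epsilon$. For $W'=W+V_\epsilon$ and all $L$,
\[
h(y^0_{[0,L)}+O\xi_{W'})\le L\limsup_t\phi_\epsilon(t)/t+K_\epsilon .
\]
\end{lemma}

\begin{proof}
$V_\epsilon$ is a closed subgroup, nondecreasing in $\epsilon$. Discarding the last output and shifting time shows that $D(A^{-1}\eta)\le D(\eta)$. So $A^{-1}$ maps $V_\epsilon$ into itself, and maps its identity component onto itself. If $\eta\in V_\epsilon$, then $A^{-k}\eta\to0$, so $A^{-k}\eta$ lies in that component for large $k$. Hence so does $\eta$, and $V_\epsilon$ is an invariant subspace.

Extend $Y^n$ and $\tau$ to all times $r<L$. Let $\zeta=\xi_{V_\epsilon}$ and $\tilde Y=Y^n+\tau(\zeta)$. We claim that $I(\zeta;\tilde Y)\to0$ as $n\to\infty$. Fix $\zeta$ and the schedule, and let $f$ be the likelihood ratio of $\tilde Y$ with respect to $Y^n$. Comparison with the Gaussian noise $v$ gives $\E(f-1)^2\le e^{|\tau(\zeta)|^2}$ and $\E f\log f\le|\tau(\zeta)|^2/2$. Since $f\log f-f+1\le|f-1|^{3/2}$,
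\[
\E f\log f\le\big(\E|f-1|\cdot\E(f-1)^2\big)^{1/2}.
\]
As $A^L\zeta\in V_\epsilon$, the average of $\E|f-1|$ over schedules tends to zero. The claim follows by dominated convergence, since $I(\zeta;\tilde Y)$ is at most the average of $\E f\log f$. Consequently,
\[
h(\tilde Y_{[0,L)}\mid\tilde Y_{[-n,0)})\le\phi_\epsilon(n+L)-\phi_\epsilon(n)+o(1).
\]

To bound the left side from below, condition also on every noise except $v$, $u_0$ and $(w_s)_{s\ge0}$. The past outputs then reduce to $C_rA^r\zeta+v_r$ for $-n\le r<0$. They leave $\zeta$ Gaussian, with covariance at least $\Id/K$ on $V_\epsilon$. The later outputs equal $y^0+O(\zeta+\epsilon u_0)$ plus known terms. The covariance of $\zeta+\epsilon u_0$ is bounded below on $W'$, uniformly in $n$ and $L$. By the third fact, the left side is at least $h(y^0_{[0,L)}+O\xi_{W'})-K_\epsilon$. Averaging over $n$ completes the proof.
\end{proof}

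Let $\cR=\{\eta\in\R^M/W:1\le|\eta|\le\|\bar A\|\}$. Every nonzero two-sided orbit of $\bar A$ meets $\cR$.

\begin{definition}[Switch]
Let $B=[s,t)$ with $t<0$. Run \eqref{eq:sys}--\eqref{eq:obs} on $B$ from the state $\epsilon u_s'$. Let $y_B$ be the output, extended by zero, and let $x_B$ be the state at time $t$. The noises involved contribute $Y_B=y_B+g_t(x_B)$ to $Y^n$.

A \emph{switch} on $B$ is a vector $x_B'$ such that $(x_B,x_B')$ is exchangeable given $y_B$ and $\cS$. It must be computed from these noises, the schedule on $B$, and fresh randomness. With $d=x_B-x_B'$, the switch is \emph{$\kappa$-active} if $|d|\le\kappa$ and $\bar A^{-t}\bar d\in\cR$.
\end{definition}

An active switch is a fair coin that does not affect the output during $B$, but moves the state by about one unit modulo $W$ at time $0$. Infinitely many such coins would hide a new trajectory.

\begin{lemma}\label{lem:budget}
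Suppose $V_\epsilon\subset W$. There is $\kappa\in(0,1)$ such that, for any switches on disjoint blocks $B_j=[s_j,t_j)$, the probabilities $p_j$ of being $\kappa$-active satisfy $\sum_jp_j<\infty$.
\end{lemma}

\begin{proof}
Choose a complement of $W$ inside $E^u$, and let $\mathcal K$ be the lift of $\cR$ to it. This set is compact and disjoint from $V_\epsilon$, so $c=\min_{\mathcal K}D>0$. Take $\kappa<c\epsilon/8$, and suppose $\sum p_j=\infty$. Order the blocks backwards in time.

\emph{Reduction to coins.} Let $\Sigma_j$ consist of $y_{B_j}$ and, if switch $j$ is active, the unordered pair $\{x_{B_j},x'_{B_j}\}$. If the switch is inactive, let $\Sigma_j$ reveal $x_{B_j}$ instead. Order each active pair by a fixed rule, and let $d_j$ be its difference. Given $\cS$ and all the $\Sigma_j$, an active block contributes a known term plus $b_jg_{t_j}(d_j)$, where the $b_j$ are independent fair bits.

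Let $\eta_j\in\mathcal K$ lift $\bar A^{-t_j}\bar d_j$. Then $d_j-A^{t_j}\eta_j\in W$, and
\[
g_{t_j}(d_j)=\tau(\eta_j)+r_j,\qquad r_j=g_{t_j}(d_j-A^{t_j}\eta_j)-\tau(\eta_j)1_{(-\infty,t_j)} .
\]
Keep the first $k$ blocks, and let $\nu$ be the number of active ones. The Gaussian sequence $G=\epsilon v'+\epsilon\sum_{j\le k}g_{t_j}(u_{t_j})$ is independent of the blocks given $\cS$. In its Cameron--Martin norm,
\[
\|\tau(\eta_j)\|_G\le K/\epsilon,\qquad \|r_j\|_G\le\big(\kappa+K\|A^{t_j}|_{E^u}\|\big)/\epsilon .
\]
Having discarded finitely many blocks at the outset, we may assume $\|r_j\|_G\le2\kappa/\epsilon$.

\emph{Upper bound.} Condition on $\cS$ and all the $\Sigma_j$, and let $Z=G+\sum b_jg_{t_j}(d_j)$, summed over the active blocks. Split $G$ into two independent halves. Add one half to $\sum b_j\tau(\eta_j)$, which lies in a space of dimension at most $M$. Add the other to $\sum b_jr_j$. Independence of the bits and the second fact give
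\[
\sum_jI(b_j;Z)\le I\big((b_j)_j;Z\big)\le\tfrac M2\log(1+K_\epsilon\nu)+\nu\kappa^2/\epsilon^2 .
\]
Let $\delta_j$ be the total variation distance between the laws of $Z$ given $b_j=0$ and given $b_j=1$. Pinsker's inequality gives $I(b_j;Z)\ge\delta_j^2/2$. Hence
\[
\sum_j\delta_j\le K_\epsilon\nu^{3/4}+2\nu\kappa/\epsilon .
\]

For a fixed schedule, $R_j=G+\sum_{i\le k,\,i\ne j}Y_{B_i}$ is an independent summand of $Y^n$ when $n$ is large. So $D^{\cS}(\eta)\le\TV(R_j,R_j+\tau(\eta))$ for every $\eta$. Moreover, $R_j$ is independent of $\Sigma_j$. Convexity of the distance, applied to the mixture over $(\Sigma_i)_{i\ne j}$, gives
\[
D^{\cS}(\eta_j)\le\E[\delta_j\mid\cS,\Sigma_j]+\|r_j\|_G .
\]
Summing and taking expectations, we obtain
\begin{equation}\label{eq:upper}
\E\sum_{j\le k,\ \mathrm{active}}D^{\cS}(\eta_j)\le\frac{4\kappa}{\epsilon}\,\E\nu+K_\epsilon(\E\nu)^{3/4}.
\end{equation}

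\emph{Lower bound.} The variable $\Sigma_j$ involves the schedule only before $t_j$. So on the left of \eqref{eq:upper} we may replace $D^{\cS}$ by $D_j=\E[D^{\cS}\mid\mathcal I(s),s<t_j]$. The schedule has a trivial remote past, so $D_j\to D$ a.s. The convergence is uniform on $\mathcal K$ by the Lipschitz bound. Thus, a.s., $D_j\ge c/2$ on $\mathcal K$ for all but finitely many $j$.

By mixing of the chain, the activity indicators of blocks $i\ne j$ have covariance at most $K\beta^{|i-j|}p_ip_j$, for some $\beta<1$. So $\mathrm{Var}\,\nu\le K\E\nu$, and $\nu/\E\nu\to1$ in probability as $k\to\infty$. By Fatou's lemma, the left side of \eqref{eq:upper} is at least $(c/2-o(1))\E\nu$. This contradicts $4\kappa/\epsilon<c/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:grow}}

It suffices to show that $V_\epsilon\not\subset W$ for every $\epsilon\in(0,1)$. Indeed, by monotonicity, $W'=W+V_\epsilon$ is then one fixed subspace for all small $\epsilon$, and it is strictly larger than $W$. Since $W$ is forgotten, Lemmas~\ref{lem:rates} and~\ref{lem:gauss} give $\limsup_t\phi_\epsilon(t)/t\le h_-+\omega(\epsilon)$. Lemma~\ref{lem:inv} then gives $\limsup_LJ_{W'}(L)/L\le\omega(\epsilon)$, which tends to zero.

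Suppose then that $V_\epsilon\subset W$, and take $\kappa$ from Lemma~\ref{lem:budget}. We shall find $c_0>0$ with the following property. Before any given time there are finitely many switches, on disjoint blocks, whose activity probabilities sum to at least $c_0$. Placing such families successively further in the past contradicts Lemma~\ref{lem:budget}.

\emph{Case (a).} Let $\Omega_0$ be the event that $\bar w$ is not an atom of its law, and put $2c_0=\mathbb P(\Omega_0)>0$. Partition $\R^M$ into cubes of diameter at most $\kappa$. Let $w'$ be a conditionally independent copy of $w$, given $1_{\Omega_0}$ and the cube containing $w$. With $d=w-w'$, we have $\bar d\ne0$ a.s.\ on $\Omega_0$.

Given $j_0$, take the cubes so small that $|\bar A^j\bar d|<1$ for all $j\le j_0$. Then $\sum_{j>j_0}\mathbb P(\bar A^j\bar d\in\cR)\ge2c_0$. Replacing $w$ by $w'$ defines a switch on each one-slot block $[-j-1,-j)$. Finitely many of these suffice.

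\emph{Case (b).} Take a block $B$ of length $n$. Let $T$ consist of $y_B$ and the cube of diameter $\kappa$ containing $x_B$. By \eqref{eq:track}, the entropy of this cube given $y_B$ is bounded uniformly in $n$. By hypothesis and the third fact, there is $c_1>0$ such that
\[
H(\bar x_B\mid T)\ge c_1n\quad\text{for arbitrarily large }n.
\]

Take $L$ copies of the noises of the block, conditionally independent given $T$ and $\cS$, and let $S=\sum_i\bar x_B^{(i)}$. This sum is determined by the $n$ sums $\sum_i\bar w^{(i)}_r$, $r\in B$. Each $\bar w_r^{(i)}$ has the law of $\bar w$. For a finite set $\mathcal E$, such a sum is determined by the number of occurrences of each value in $\mathcal E$, together with the terms outside $\mathcal E$. Thus
\[
H(S\mid T)\le n\big[|\mathcal E|\log(L+1)+L\,H(\bar w1_{\bar w\notin\mathcal E})\big].
\]
Since $H(\bar w)<\infty$, we can choose $\mathcal E$ and then $L$, independently of $n$, so that the bracket is at most $Lc_1-1$. Then $LH(\bar x_B\mid T)-H(S\mid T)\ge n$.

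Apply Lemma~\ref{lem:pairs} to the law of $X=\bar x_B$ given $T$ and $\cS$. This law depends on the schedule only within $B$. For each $k$, draw $X^k$ given $X$. Then draw $x_B^k$ from the conditional law of $x_B$ given $T$, $\cS$ and $\bar x_B=X^k$. This defines switches whose differences satisfy $|d^k|\le\kappa$ and
\[
\sum_k\E\,\psi(\bar A^k\bar d^k)\ge n/(KL^2).
\]

Put $q_j=\sup_k\mathbb P(\bar A^j\bar d^k\in\cR)$ and $\theta_i=\sup_{\eta\in\cR}\psi(\bar A^i\eta)$. The sequence $(\theta_i)_{i\in\mathbb Z}$ is summable. Every nonzero orbit meets $\cR$, so $\E\psi(\bar A^k\bar d^k)\le\sum_j\theta_{k-j}q_j$. Hence $\sum_jq_j\ge c_2n$, with $c_2>0$ independent of $n$.

Also $q_j\le1$, and $q_j=0$ for $j<-K$. So for large $n$ the indices $j\ge c_2n/3$ contribute at least $c_2n/2$. Those in some residue class modulo $n$ contribute at least $c_2/2$. The corresponding blocks $[-j-n,-j)$ are disjoint and end by time $-c_2n/3$. By stationarity, each carries a switch that is active with probability at least $q_j/2$. Finitely many of them give the required family, with $c_0=c_2/8$. \qed

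\section{Theorems~\ref{th:formula},~\ref{th:erg}: Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{th:formula}}

The limit exists by Lemma~\ref{lem:rates}. Let $x_0\sim\mathcal N(0,\Id)$ and $y=y_{[0,t)}$. Take $W\in\fW$ with $\bar w$ discrete. We first show that
\begin{equation}\label{eq:chi}
I(\bar x_0;y,\bar z_t)=t\chi(W)+o(t).
\end{equation}
Since $x_0=\bar x_0+\xi_W$ with independent terms, the left side is at most
\[
I(\bar x_0;y\mid w_{[0,t)})=I(x_0;Ox_0+v)-I(\xi_W;O\xi_W+v).
\]
This equals $t\chi(W)+o(t)$ by Lemma~\ref{lem:gauss}. Conversely, $\bar A^t\bar x_0=\bar x_t-\bar z_t$ has entropy $t\chi(W)+h(\bar x_0)$. By \eqref{eq:track}, its entropy given $(y,\bar z_t)$ is at most $K$. This proves \eqref{eq:chi}.

By E.2, $\bar z_t$ has finite entropy. So the chain rule turns \eqref{eq:chi} into
\begin{equation}\label{eq:identity}
I(x_0;y)=t\chi(W)-H(\bar z_t\mid y)+H(\bar z_t\mid y^0+O\xi_W)+J_W(t)+o(t).
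\end{equation}
The third and fourth terms are nonnegative, so $\Delta\ge\chi(W)-\rho(W)$. This inequality is trivial when $\bar w$ is not discrete.

The subspace $E^{cs}$ is forgotten, by the first fact and Lemma~\ref{lem:gauss}. Choose a forgotten $W\in\fW$ of maximal dimension. If $W=\R^M$, then $\Delta=0=\chi(W)-\rho(W)$. Otherwise, Proposition~\ref{prop:grow} and E.2 show that $\bar w$ is discrete and that $H(\bar z_t\mid y^0+O\xi_W)=o(t)$. Then \eqref{eq:identity} gives $\Delta=\chi(W)-\rho(W)$. \qed

\subsection{Proof of Theorem~\ref{th:erg}}

Suppose $(C,A)$ is not detectable. There is an unobservable invariant line or plane $U$ on which the eigenvalues have modulus at least one. The prior $x_0=c\,\xi_U$ does not affect the observations, so $\tr P(t)\ge c^2$ for all $t$. As $c$ is arbitrary, the filter is not ergodic.

Now let $(C,A)$ be detectable. Let $\mu_-$ and $\mu_+$ be the laws of
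\[
P_-=\Cov(e_0\mid\cH_1),\qquad P_+=\Cov(e_0\mid\cG_1).
\]
Below, $X$ stands for $e_0$ or $e_0e_0^T$, and $L^1$ limits are taken for a fixed schedule. By \eqref{eq:pull}, replacing $e_0^n$ by $e_0$ does not change limits of conditional covariances.

Let $\mathcal Y^n=\cS\vee\sigma(\iota^n_{[-n,0]})$. Every integrable $\cG_1$-measurable variable is an $L^1$ limit of $\mathcal Y^n$-measurable ones. To see this, approximate it by a bounded continuous function of finitely many innovations and use \eqref{eq:pull}. The tower property then gives
\begin{equation}\label{eq:sandwich}
\mathcal Y^n\subset\mathcal Z^n\ \text{ and }\ \E[X\mid\mathcal Z^n]\to\E[X\mid\cG_1]
\quad\Longrightarrow\quad\E[X\mid\mathcal Y^n]\to\E[X\mid\cG_1].
\end{equation}

\emph{Deterministic initial state.} Here $P(n)$ has the law of $\Cov(e_0\mid\cH_1^n)$. This converges a.s.\ to $P_-$.

\emph{Prior of finite differential entropy.} Let $\xi$ have this prior, and take $\xi_n=e_{-n}+\xi$. By \eqref{eq:pull}, we may apply \eqref{eq:sandwich} with $\mathcal Z^n=\cG_1\vee\sigma(\xi)$. Next use Lemma~\ref{lem:merge} with $\cA^n=\cS$ and $\cB^n=\cF_{-n}$, so that $\cA^n_1=\mathcal Y^n$. Its hypothesis holds, because by stationarity the informations are terms of a series with sum at most $I(e_0;e_0+\xi)<\infty$. So $\Cov(e_0^n\mid\cB^n_1)\to P_+$ in probability. Given $\cF_{-n}$, the initial state is a known translate of $\xi$. This covariance therefore has the law of $P(n)$, which proves ii.

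\emph{The case $\Delta=0$.} Apply Lemma~\ref{lem:merge} with $\xi_n=e_{-n}$, $\cA^n=\cG_{-n}$ and $\cB^n=\cF_{-n}$. Its hypothesis holds by Lemma~\ref{lem:rates}, so $\E[X\mid\cH_1]=\E[X\mid\cG_1]$. Now let $\xi$ have any prior, and take $\xi_n=\xi$. Apply \eqref{eq:sandwich} with $\mathcal Z^n=\cH^n_1\vee\sigma(\xi)$. Since $P(n)$ has the law of $\Cov(e^n_0\mid\mathcal Y^n)$, we get $P(n)\Rightarrow\mu_+$. The filter is ergodic.

\emph{The case $\Delta>0$.} Let $f_+$ and $f_-$ be the densities of $\iota_0$ given $\cG_0$ and $\cH_0$. Both are smooth and positive. Put $\hat e_+=\E[e_0\mid\cG_1]$ and $\hat e_-=\E[e_0\mid\cH_1]$. Differentiating the Gaussian convolution gives Tweedie's formula
\[
C_0\hat e_\pm=\iota_0+\nabla\log f_\pm(\iota_0).
\]
For the minus sign, write the formula for $\cH^n_0$ and let $n\to\infty$. If $\hat e_+=\hat e_-$ a.s., then positivity of $f_-$ forces $\nabla\log f_+=\nabla\log f_-$ everywhere. Hence $f_+=f_-$ and $\Delta=h_+-h_-=0$, a contradiction. So the last term in
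\[
\tr P_+=\E[\tr P_-\mid\cG_1]+\E\big[|\hat e_+-\hat e_-|^2\mid\cG_1\big]
\]
is positive with positive probability. The function $s/(1+s)$ is concave and strictly increasing, so Jensen's inequality gives the strict inequality in iii. In particular $\mu_-\ne\mu_+$.

By Theorem~\ref{th:formula}, $\Delta=0$ if and only if \eqref{eq:test} holds. This proves i and iii. \qed

\subsection{Proofs of the corollaries}

Every $W\in\fW$ other than $\R^M$ is annihilated by some unstable mode.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
If no $\ell w$ is discrete, then $\rho(W)=\infty$ for every $W\ne\R^M$, and \eqref{eq:test} holds. If $\ell w$ is discrete, let $W=\{x\in\R^M:\ell x=0\}$. Take one sensor $C=c\,\Id$ that always transmits. Then $\rho(W)\le H(\bar w_0\mid y_1-Ay_0)$, which tends to $0$ as $c\to\infty$. Since $\chi(W)>0$, the test fails for large $c$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:free}]
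The limit $\mathcal C=h_+-h(v_0)$ exists by Lemma~\ref{lem:rates}. The chain rule and Lemma~\ref{lem:gauss} give
\[
t^{-1}H(w_{[0,t)}\mid y_{[0,t)})\to H(w)-\mathcal C+\Lambda(\R^M).
\]
By hypothesis, this limit is $\rho(W)$ for every $W\ne\R^M$. Among these subspaces, $\chi$ is largest at $E^{cs}$, where it equals $\Lambda(\R^M)$. If there are none, the display gives $\mathcal C\le H(w)$. Now apply \eqref{eq:formula}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ex}]
The number $a$ is not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$. So $z_t$ determines $w_{[0,t)}$, and the test reads $\rho\ge\log a$, where $\rho=\lim_tH(w_{[0,t)}\mid y_{[0,t)})/t$. Discarding packets at random shows that $\rho$ is nonincreasing in $p$. It remains to prove the two bounds.

Let $Z_s=\sum_{k\ge0}a^{-k-1}w_{s+k}$, which has variance $1/(a^2-1)$. Then $x_s=a^s(x_0+Z_0)-Z_s$. Revealing $x_0+Z_0$ gives a bounded amount of information about the noise. After that, each reading gives at most $\E Z_s^2/2$ nats. Hence
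\[
\rho\ge\log2-\frac{Np}{2(a^2-1)}.
\]

In the other direction, $H(w_{[0,t)}\mid y_{[0,t)})=\sum_sH(w_s\mid w_{(s,t)},y_{[0,t)})$. By \eqref{eq:track}, the conditioning variables determine $x_s+w_s/a$ up to an error that tends to zero in probability as $t-s\to\infty$. In this limit, the $k$ readings at time $s$ become $k$ observations of $-w_s/a$ in standard Gaussian noise. Conditional entropy is upper semicontinuous under this convergence. By the Bhattacharyya bound, the limiting channel leaves entropy at most $e^{-k/(2a^2)}\log2$. Averaging over the binomial law of $k$ gives
\[
\rho\le\exp\big(-Np(1-e^{-1/(2a^2)})\big)\log2 .
\]
Comparing the two bounds with $\log a$ finishes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

For linear systems with Gaussian sensor noise, finite-state schedules and system noise satisfying E.1 and E.2, the optimal filter is ergodic exactly when the system is detectable and passes the subspace entropy test \eqref{eq:test}. For Gaussian system noise the test is a controllability condition. For discrete noise it depends on the network, and a network that collects more information can fail it. The rates $\rho(W)$ are limits for which we give bounds in an example but no closed form, and we obtain no speed of convergence. The case in which the matrix $A$ also switches is not covered here.

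\end{document}
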